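\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,bbm,a4wide}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}
\title[A short proof of Rubenthaler's counterexample]{A short proof of Rubenthaler's counterexample for the ancestral process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a system of $N$ weighted particles with two types, multinomial
resampling and no mutation. Rubenthaler obtained an asymptotic lower bound
for the probability that a given initial particle is the parent of a given
particle of the next generation, when each of them is conditioned to have
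two children. We give a short proof of this bound (with a misprint in its
statement corrected) and we find the exact limit. The proof consists of one
identity at finite $N$, followed by the weak law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem and earlier work}

In a sequential Monte Carlo algorithm, each particle picks a parent in the
previous generation, with a preference for heavy particles (see \cite{DM04}
for background). Following the parents backward in time produces a family
tree. For neutral populations, M\"ohle \cite{Moh98} describes one backward
step by a formula which involves only the family sizes. Koskela, Jenkins,
Johansen and Span\`o \cite{KJJS20} applied this formula to weighted
particles. Rubenthaler \cite{Rub23} then showed, with a two-type example,
that the rule for choosing parents on which the formula rests can fail when
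weights are inherited. The authors of \cite{KJJS20} acknowledge the
counterexample in \cite{KJJS24}, where they repair their convergence theorem
under an additional assumption.

The main theorem of \cite{Rub23} is an asymptotic lower bound for a
conditional probability. Its proof, the only earlier one we know, bounds
this probability by a product of three factors. It evaluates them with the
help of five auxiliary lemmas, four of which serve to establish asymptotic
independence through a coupling. The purpose of this note is to give a
direct proof, with no coupling and no auxiliary lemma. It covers the same
range of parameters and yields the limit itself.

The example is Rubenthaler's, and the limits of type frequencies and of
binomial probabilities that we use also appear in his proof. Conditioning on
the positions of the particles, in order to separate the generations, is the
method of \cite{KJJS24}. What we add is the exact expression
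(\ref{eq:ratio}), which makes these elementary limits sufficient.

\subsection{The mathematical model}

Let $\mu$ be a probability measure on a space $E$, let $K$ be a Markov
kernel on $E$ and let $g:E\rightarrow(0,\infty)$ be a potential. Generations
are numbered backward, from the oldest, $T$, to the youngest, $0$. The
positions in generation $t$ are $\bX_{t}=(X_{t}^{(i)})_{1\leq i\leq N}$,
and those of generation $T$ are i.i.d.\ with law $\mu$. For $t=T,\dots,1$,
generation $t-1$ is produced by two draws, each made conditionally on all
the previous ones.
\begin{itemize}
\item The parental indices $\ba_{t}=(a_{t}^{(i)})_{1\leq i\leq N}$ are
i.i.d., and take the value $k$ with probability
\[
w_{t}^{(k)}=\frac{g(X_{t}^{(k)})}{g(X_{t}^{(1)})+\dots+g(X_{t}^{(N)})}\,.
\]
\item The positions $X_{t-1}^{(i)}$ are independent, with laws
$K(X_{t}^{(a_{t}^{(i)})},\cdot)$.
\end{itemize}

Section \ref{sec:formula} recalls the transition formula. Section
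\ref{sec:counter} contains the example, Theorem \ref{th:main} and Corollary
\ref{cor:main}. The Appendix explains the misprint in \cite{Rub23} and is
not used in the proofs.

Throughout, $\nu_{t}^{(k)}=\#\{i:a_{t}^{(i)}=k\}$ is the number of children
of particle $k$ of generation $t$, and
$\bnu_{t}=(\nu_{t}^{(k)})_{1\leq k\leq N}$. We write
$(m)_{r}=m(m-1)\cdots(m-r+1)$.

\section{The transition formula and the rule behind it}\label{sec:formula}

Take $n$ particles of generation $0$ and group them according to their
ancestor in generation $t$. This gives a partition of $\{1,\dots,n\}$, which
becomes coarser as $t$ grows. Suppose that $\eta$ has $r$ blocks, which are
unions of $b_{1},\dots,b_{r}$ blocks of $\xi$. The formula of
\cite{Moh98,KJJS20} for the probability of a step from $\xi$ at time $t-1$
to $\eta$ at time $t$, given $\bnu_{t}$, is
\[
\frac{1}{(N)_{b_{1}+\dots+b_{r}}}
\sum_{k_{1},\dots,k_{r}\text{ distinct}}
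(\nu_{t}^{(k_{1})})_{b_{1}}\cdots(\nu_{t}^{(k_{r})})_{b_{r}}\,.
\]
It is derived by treating all assignments of children to parents with family
sizes $\bnu_{t}$ as equally likely, whatever the part of the tree already
explored. For a single particle, this is the rule
\begin{equation}
\p(a_{t}^{(1)}=k\mid\bnu_{t},\ba_{t-1},\dots,\ba_{1})
=\frac{\nu_{t}^{(k)}}{N}\,.\label{eq:rule}
\end{equation}
As in \cite{Rub23}, it is this rule that the example contradicts.

\section{The counterexample}\label{sec:counter}

\subsection{The two-type system}

From now on, $T=2$, $E=\{a,b\}$ and $K(x,\cdot)=\delta_{x}$, so a child has
the position of its parent. We write $\mu_{x}=\mu(\{x\})$ and $p_{x}=g(x)$,
and we assume
\[
\mu_{a}=\alpha\in(0,1)\,,\qquad\mu_{b}=1-\alpha\,,\qquad0<p_{b}<p_{a}\,.
\]
Sums over $x$ or $y$ run over $\{a,b\}$.

\subsection{Idea of the proof}

The positions and family sizes of generation $2$ determine the total weight
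of generation $1$. Once they are known, the probability that a particle of
generation $1$ has two children therefore depends only on the type of its
parent. This lets us average exactly over the choice of that parent. The
factor $2/N$ comes out, and what remains are expectations of bounded
variables, for which convergence in probability is enough.

\subsection{Main result}

Let $f(u)=u^{2}e^{-u}/2$ and, for $x\in\{a,b\}$,
\[
q_{x}=\frac{p_{x}}{\sum_{y}\mu_{y}p_{y}}\,,\qquad
q_{x}'=\frac{p_{x}}{\sum_{y}\mu_{y}q_{y}p_{y}}\,.
\]
We abbreviate
\[
D=\sum_{x}\mu_{x}f(q_{x})\,,\qquad D'=\sum_{x}\mu_{x}q_{x}f(q_{x}')\,.
\]

\begin{thm}\label{th:main}
In the two-type system, for all $\alpha\in(0,1)$ and $0<p_{b}<p_{a}$,
\begin{equation}
\lim_{N\rightarrow\infty}\frac{N}{2}\,
\p(a_{2}^{(1)}=1\mid\nu_{2}^{(1)}=2,\nu_{1}^{(1)}=2)
=\frac{\sum_{x}\mu_{x}f(q_{x})f(q_{x}')}{DD'}=:L\,.\label{eq:limit}
\end{equation}
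In particular, the limit is strictly larger than
\begin{equation}
R:=\frac{1}{\alpha q_{a}}\times
\frac{\alpha f(q_{a})}{\alpha f(q_{a})+(1-\alpha)f(q_{b})}\times
\frac{\alpha q_{a}f(q_{a}')}{\alpha q_{a}f(q_{a}')+(1-\alpha)q_{b}f(q_{b}')}\,.
\label{eq:R}
\end{equation}
\end{thm}

Theorem 3.1 of \cite{Rub23} is the inequality $\liminf\geq R$. (Its
statement prints $f(q_{a})$ in place of $f(q_{b})$; see the Appendix.)

\begin{proof}
Take $N>p_{a}/p_{b}$. For $t\in\{1,2\}$, let $Z_{t}(x)$ be the proportion
of generation $t$ located at $x$, and put
\[
H_{t}(x)=f_{N}\Bigl(\frac{p_{x}}{\sum_{y}Z_{t}(y)p_{y}}\Bigr)\,,
\qquad\text{where}\quad
f_{N}(u)=\binom{N}{2}\Bigl(\frac{u}{N}\Bigr)^{2}\Bigl(1-\frac{u}{N}\Bigr)^{N-2}.
\]
The argument of $f_{N}$ lies in $[0,p_{a}/p_{b}]$. On this interval,
$0\leq f_{N}\leq1$ and $f_{N}\rightarrow f$ uniformly. Given the draws that
precede $\ba_{t}$, the count $\nu_{t}^{(1)}$ is binomial with parameters $N$
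and $w_{t}^{(1)}$. So, with $B=\{\nu_{2}^{(1)}=2\}$,
\begin{equation}
\p(B\mid\bX_{2})=H_{2}(X_{2}^{(1)})\,,\qquad
\p(\nu_{1}^{(1)}=2\mid\bX_{2},\ba_{2})=H_{1}(X_{1}^{(1)})\,.\label{eq:binomial}
\end{equation}

\emph{Step 1: an exact expression.}
Given $\bX_{2}$, the indices $a_{2}^{(i)}$ are i.i.d., and permuting them
does not change $\bnu_{2}$. Hence
$\p(a_{2}^{(1)}=k\mid\bX_{2},\bnu_{2})=\nu_{2}^{(k)}/N$. Moreover,
\begin{equation}
Z_{1}(x)=\sum_{k\,:\,X_{2}^{(k)}=x}\frac{\nu_{2}^{(k)}}{N}\,,\label{eq:Z}
\end{equation}
so $H_{1}(a)$ and $H_{1}(b)$ are functions of $(\bX_{2},\bnu_{2})$. As
$X_{1}^{(1)}=X_{2}^{(k)}$ on $\{a_{2}^{(1)}=k\}$, Equation
(\ref{eq:binomial}) gives
\[
\p(a_{2}^{(1)}=k,\ \nu_{1}^{(1)}=2\mid\bX_{2},\bnu_{2})
=\frac{\nu_{2}^{(k)}}{N}\,H_{1}(X_{2}^{(k)})\,.
\]
We integrate this identity over $B$, first with $k=1$, and then after
summing over $k$ by means of (\ref{eq:Z}). Dividing the first result by the
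second, we obtain
\begin{equation}
\frac{N}{2}\,\p(a_{2}^{(1)}=1\mid B,\ \nu_{1}^{(1)}=2)
=\frac{\E\bigl(\1_{B}\,H_{1}(X_{2}^{(1)})\bigr)}
{\E\bigl(\1_{B}\sum_{x}Z_{1}(x)H_{1}(x)\bigr)}\,.\label{eq:ratio}
\end{equation}

\emph{Step 2: the limit.}
The weak law of large numbers gives $Z_{2}(x)\rightarrow\mu_{x}$ in
probability. Given $\bX_{2}$, the variable $NZ_{1}(x)$ is binomial, and
$Z_{1}(x)$ has mean $Z_{2}(x)p_{x}/\sum_{y}Z_{2}(y)p_{y}$ and variance at
most $1/N$. By Chebyshev's inequality and the definition of $H_{t}$, it
follows that
\[
Z_{1}(x)\rightarrow\mu_{x}q_{x}\,,\qquad
H_{2}(x)\rightarrow f(q_{x})\,,\qquad
H_{1}(x)\rightarrow f(q_{x}')
\]
in probability. These variables lie in $[0,1]$, so replacing them by their
limits changes each expectation below by $o(1)$. Using the first equality in
(\ref{eq:binomial}), we find
\begin{align*}
\E\bigl(\1_{B}\,H_{1}(X_{2}^{(1)})\bigr)
&=\sum_{x}f(q_{x}')\,\p(B,\ X_{2}^{(1)}=x)+o(1)\,,\\
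\E\Bigl(\1_{B}\sum_{x}Z_{1}(x)H_{1}(x)\Bigr)&=D'\,\p(B)+o(1)\,,\\
\p(B,\ X_{2}^{(1)}=x)
&=\E\bigl(\1_{\{X_{2}^{(1)}=x\}}H_{2}(x)\bigr)=\mu_{x}f(q_{x})+o(1)\,.
\end{align*}
The last line also gives $\p(B)\rightarrow D$, so (\ref{eq:ratio}) tends to
$L$. Finally, the term $x=a$ of $L$ equals $R$, and the term $x=b$ is
positive.
\end{proof}

In \cite[Corollary 3.2]{Rub23}, the inequality $R>1$ is checked by computer
for particular parameters. It can also be obtained by hand.

\begin{cor}\label{cor:main}
Fix $\alpha\in(0,1)$ and $p_{a}>0$. For every sufficiently small $p_{b}>0$,
we have $R>1$. For such $p_{b}$, the rule (\ref{eq:rule}) fails at $t=2$
for all large $N$.
\end{cor}

\begin{proof}
When $p_{b}\rightarrow0$, we have $q_{a}\rightarrow1/\alpha$ and
$q_{a}'\rightarrow1$, while $q_{b}$ and $q_{b}'$ are $O(p_{b})$. Since
$f(u)\leq u^{2}/2$ for $u\geq0$, the last two factors in (\ref{eq:R}) are
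$1+O(p_{b}^{2})$. Writing out the first factor, we get
\[
R=1+\frac{1-\alpha}{\alpha p_{a}}\,p_{b}+O(p_{b}^{2})\,,
\]
which exceeds $1$ for small $p_{b}$. The event
$\{\nu_{2}^{(1)}=2,\nu_{1}^{(1)}=2\}$ is determined by
$(\bnu_{2},\ba_{1})$. Thus, for any $N$ at which (\ref{eq:rule}) holds, the
left-hand side of (\ref{eq:ratio}) equals $1$. Since it tends to $L>R>1$,
this can happen for only finitely many $N$.
\end{proof}

\section{Appendix: the misprint in the original statement}

The constant (\ref{eq:R}) is the one reached at the end of the proof of
\cite[Theorem 3.1]{Rub23}, and the one evaluated in
\cite[Corollary 3.2]{Rub23}. In the statement of that theorem, however, the
second denominator is printed as $\alpha f(q_{a})+(1-\alpha)f(q_{a})$. Read
literally, this would replace $R$ by $\widetilde{R}=\alpha f(q_{a}')/D'$.

The correction is necessary, because $\widetilde{R}$ is not a lower bound in
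general. Indeed, since $(1-\alpha)f(q_{b})\leq D$, Equation (\ref{eq:limit})
gives
\[
\frac{L}{\widetilde{R}}\leq\frac{f(q_{a})}{D}
+\frac{f(q_{b}')}{\alpha f(q_{a}')}\,.
\]
Take $p_{a}=1$ and $p_{b}=\alpha$, so that
\[
q_{a}=\frac{1}{\alpha(2-\alpha)}\,,\qquad q_{b}=\frac{1}{2-\alpha}\,,\qquad
q_{a}'=\frac{2-\alpha}{1+\alpha-\alpha^{2}}\,,\qquad q_{b}'=\alpha q_{a}'\,.
\]
When $\alpha\rightarrow0$, we have $f(q_{a})\rightarrow0$,
$D\rightarrow f(1/2)$, $f(q_{a}')\rightarrow f(2)$ and
$f(q_{b}')=O(\alpha^{2})$. Therefore $L/\widetilde{R}\rightarrow0$.

\begin{thebibliography}{KJJS24}

\bibitem[DM04]{DM04}
P.~Del Moral, \emph{Feynman--Kac formulae: genealogical and interacting
particle systems with applications}, Springer, New York, 2004.

\bibitem[KJJS20]{KJJS20}
J.~Koskela, P.~A. Jenkins, A.~M. Johansen and D.~Span\`o, \emph{Asymptotic
genealogies of interacting particle systems with an application to
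sequential Monte Carlo}, Ann. Statist. \textbf{48} (2020), no.~1, 560--583.

\bibitem[KJJS24]{KJJS24}
J.~Koskela, P.~A. Jenkins, A.~M. Johansen and D.~Span\`o, \emph{Genealogical
processes of sequential Monte Carlo methods and other non-neutral population
models under rapid mutation}, arXiv:2406.16465, 2024.

\bibitem[M\"oh98]{Moh98}
M.~M\"ohle, \emph{Robustness results for the coalescent}, J. Appl. Probab.
\textbf{35} (1998), no.~2, 438--447.

\bibitem[Rub23]{Rub23}
S.~Rubenthaler, \emph{Counterexample to a transition probability formula for
the ancestral process}, arXiv:2305.03560, 2023.

\end{thebibliography}

\end{document}
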